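\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, url}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\def\QED{\hfill$\square$\par}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{Exact Size Trade-offs for Timed-Release Secret Sharing with Perfect Security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $(k_1,k_2,n)$-timed-release secret sharing (TR-SS), a time-signal lowers the threshold from $k_2$ to $k_1$. Watanabe and Shikata bounded the sizes of time-signals and secret-keys under the assumption that every share is as small as the secret. We remove this assumption and determine, for all $k_1<k_2\le n$, the whole trade-off among the $n$ individual share-sizes, the time-signals, the secret-key and the randomness. We then let the threshold drop any number of times, following a schedule fixed in advance. For every schedule and arbitrary share-sizes we give a closed formula for the minimum key-size. Under a common bound on the share-sizes, and with past time-signals available for reconstruction, we also describe all achievable sizes of the individual time-signals by a small linear program. The lower bounds hold for all perfect schemes. For uniform secrets they are met by explicit linear constructions, without public parameters, over any finite field with more than $n$ elements.
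\end{abstract}

\section{Introduction}
A threshold scheme, as invented by Shamir \cite{Sha79} and Blakley \cite{Bla79}, divides a secret into $n$ shares so that $k$ of them determine it and fewer reveal nothing. No share can be smaller than the secret \cite{KGH83}, and a share of exactly this size is called \textit{ideal}.

Timed-release cryptography \cite{May93,RSW96} makes access to data depend on time. In its information-theoretic form \cite{WSS12}, a time-server holds a secret-key and broadcasts time-signals derived from it. Watanabe and Shikata \cite{WS14} combined the two notions. In their $(k_1,k_2,n)$-TR-SS, $k_2$ shares always suffice, and $k_1$ shares suffice once the time-signal chosen by the dealer has appeared.

Their main bound \cite[Theorem 3]{WS14} is conditional. Let $d:=k_2-k_1$ and let $\tau$ be the number of time periods. \textit{If all shares are ideal}, then each time-signal has entropy at least $dH(S)$ and the key has entropy at least $\tau dH(S)$. The matching construction uses public parameters and needs a bound on $d$ when the key is generated. The assumption matters, since with shares of size $2H(S)$ a time-signal of size $H(S)$ is enough \cite{WS14}. In this paper we ask exactly how much is saved by extra storage at each participant, both when the threshold drops once and when it drops many times.

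\medskip\noindent
\textbf{Related Work.}
Barwick, Jackson and Martin \cite{BJM05} found the smallest broadcast that changes the parameters of a threshold scheme. They too assume shares of minimal size.

If the time-signal is regarded as one more participant, then $(k_1,k_2,n)$-TR-SS becomes a bipartite access structure. Metcalf-Burton \cite{MB08} found its optimal information rate for $k_1=1$ and $k_2=n$, and wider bipartite families were treated by Farr\`as et al.\ \cite{FMPV12} and by Csirmaz, Mat\'u\v{s} and Padr\'o \cite{CMP24}. In particular, for one drop and a \textit{common} share-size $\alpha H(S)$, the trade-off with the signal-size $\beta H(S)$ is known: $(d-1)\alpha+\beta\ge 2d-1$, and mixtures of two schemes attain it (see the proofs of Corollary 3.3 and Theorem 5.1 in \cite{CMP24}). The recent preprint \cite{OEE26} obtains a region of this kind, with three size budgets, for certain one-element extensions of matroid ports.

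For several drops, the closest work is on the staircases of height one in \cite{CMP24}. There a lower bound is proved for one common size in each of the two classes. It is matched by linear schemes when all drops are equal, and it is shown not to be tight in general. Members of the second class of a staircase may join in any order, whereas time-signals arrive in a fixed order. Our results concern the latter setting.

\medskip\noindent
\textbf{Our Contribution.}
Write $h:=H(S)$, and call $x_i:=H(U_i)-h$ the \textit{excess} of the $i$-th share $U_i$.

First, we settle the model of \cite{WS14} for $k_1<k_2$. Write the randomness $H(U_1,\dots,U_n\mid S)$ of the shares as $(k_2-1)h+k_1y$. The minimum size of a time-signal is
\begin{align}
B_h(x,y):=dh-\min_{|\cD|=d-1}\ \sum_{i\in\cD}\min\{x_i,y,h\}, \label{B}
\end{align}
where $\cD$ ranges over sets of participants, and the minimum key-size is the sum of these values over all times (Theorems \ref{Bounds1} and \ref{Const1}). The bound of \cite{WS14} is the case $x=0$. The known trade-off above is the case of equal $x_i$ and large $y$.

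Second, we consider thresholds $\ell_0>\ell_1>\dots>\ell_\tau$ fixed in advance, where $\ell_t$ applies once the first $t$ time-signals are known. With $d_t:=\ell_{t-1}-\ell_t$, the minimum key-size for arbitrary excesses is
\begin{align}
K_h(x):=\max_{\cD}\Bigl\{h\sum_{t=1}^{\tau}\min\{d_t,|\cD|+1\}-\sum_{i\in\cD}x_i\Bigr\}, \label{K}
\end{align}
where $\cD$ may be any set of participants, including the empty set (Theorems \ref{Bounds2} and \ref{Const2}).

Third, for such a schedule and a common bound on the share-sizes, we determine the sizes of the $\tau$ time-signals and of the key that can be achieved simultaneously (Theorems \ref{Bounds3} and \ref{Const3}). Here it is not optimal to divide the storage among the drops, because a long time-signal can make used storage available again. For example, shares of size $2h$ allow every second time-signal to have the least possible size $h$, however long the schedule is.

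In all three results the lower bounds hold for every distribution of the secret, and the minimum is attained, at all rational size ratios, for suitable uniform secrets.

\medskip\noindent
\textbf{Organization of this paper.}
Section \ref{Sec1} treats $(k_1,k_2,n)$-TR-SS and Section \ref{Sec2} treats threshold schedules. Each gives the model, then the lower bounds, then the constructions. Section \ref{Conclusion} states what remains open.

\medskip\noindent
\textbf{Notation.}
Let $[n]:=\{1,\dots,n\}$. A set of participants is identified with its index set $\cA\subseteq[n]$, and $U_\cA:=(U_i)_{i\in\cA}$. All random variables have finite range, and $h=H(S)>0$. In constructions, $q>n$ is a prime power, the participants are labelled by distinct nonzero elements $P_1,\dots,P_n\in\Fq$, a \textit{symbol} is an element of $\Fq$, and logarithms have base $q$. We write $\Fq[z]_{<k}$ for the polynomials of degree less than $k$, with $\Fq[z]_{<0}=\{0\}$.

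\section{$(k_1,k_2,n)$-TR-SS with Arbitrary Share-Sizes}\label{Sec1}
Throughout this section, $1\le k_1<k_2\le n$ and $d=k_2-k_1$. The omitted case $k_1=k_2$ is ordinary threshold secret sharing.

\subsection{The Model and Security Definition}
We recall the model of \cite{WS14}. Its entities are a trusted initializer $TA$, a time-server $TS$, a dealer and $n$ participants.

\begin{Definition}[$(k_1,k_2,n)$-TR-SS \cite{WS14}]\label{Model1}
A scheme runs in the following phases.
\begin{enumerate}
\item[a)] \textit{Initialize.} $TA$ draws a key $SK$, independent of the secret $S$, and gives it privately to $TS$ and the dealer.
\item[b)] \textit{Share.} The dealer picks a time $t\in[\tau]$. From $S$, $SK$ and his own coins he computes shares $U_1^{(t)},\dots,U_n^{(t)}$, which he delivers privately.
\item[c)] \textit{Extract.} At each time $v\in[\tau]$, $TS$ broadcasts a time-signal $TI^{(v)}$, which is a function of $SK$.
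\item[d)] \textit{Reconstruct.} We require $H(S\mid U_\cA^{(t)},TI^{(t)})=0$ if $|\cA|\ge k_1$, and $H(S\mid U_\cA^{(t)})=0$ if $|\cA|\ge k_2$.
\end{enumerate}
\end{Definition}

\begin{Definition}[Security \cite{WS14}]\label{Security1}
Let $Z^{(t)}:=(TI^{(v)})_{v\ne t}$. The scheme is \textit{secure} if, for every $t\in[\tau]$,
\begin{enumerate}
\item[(i)] $H(S\mid U_\cF^{(t)},TI^{(t)},Z^{(t)})=h$ whenever $|\cF|<k_1$;
\item[(ii)] $H(S\mid U_\cF^{(t)},Z^{(t)})=h$ whenever $|\cF|<k_2$.
\end{enumerate}
\end{Definition}

Following \cite{BDV96}, we measure randomness by $H(U_{[n]}^{(t)}\mid S)$. This counts what enters the shares from the key as well as from the dealer's coins.

\subsection{Lower Bounds}
The following bounds need no assumption on the shares.

\begin{Theorem}\label{Bounds1}{\it
For a secure $(k_1,k_2,n)$-TR-SS with $k_1<k_2$, define $x_i^{(t)}$ and $y^{(t)}$ by
\begin{align*}
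H(U_i^{(t)})&=h+x_i^{(t)},\\
H(U_{[n]}^{(t)}\mid S)&=(k_2-1)h+k_1y^{(t)}.
\end{align*}
Then, for all $i\in[n]$ and $t\in[\tau]$, with $B_h$ as in (\ref{B}),
\begin{align*}
(i)&\ \ x_i^{(t)}\ge0\ \text{ and }\ y^{(t)}\ge0,\\
(ii)&\ \ H(TI^{(t)})\ge B_h(x^{(t)},y^{(t)}),\\
(iii)&\ \ H(SK)\ge\textstyle\sum_{v=1}^{\tau}B_h(x^{(v)},y^{(v)}).
\end{align*}}
\end{Theorem}

We derive it from three lemmas. The first is a standard tool of the entropy method (see, e.g., \cite{Csi97}).

\begin{Lemma}\label{Basic}{\it
Let $X,Y,C$ be random variables.
\begin{enumerate}
\item[(a)] If $S$ is independent of $C$ and determined by $(X,C)$, then $H(X\mid C,S)=H(X\mid C)-h$.
\item[(b)] If $S$ is independent of $(X,C)$, independent of $(Y,C)$, and determined by $(X,Y,C)$, then $I(X;Y\mid C,S)\ge h$.
\end{enumerate}}
\end{Lemma}
\textit{Proof.}
In (a) we have $I(X;S\mid C)=h$. In (b), part (a) gives
\begin{align*}
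H(X\mid C,S)=H(X\mid C)&\ge H(X\mid Y,C)\\
&=H(X\mid Y,C,S)+h.
\end{align*}
This is the claimed inequality. \QED

In the next two lemmas we fix $t$, drop the superscript, and put $T:=TI^{(t)}$. We write $H'$ and $I'$ for entropy and mutual information conditioned additionally on $(Z,S)$.

\begin{Lemma}\label{Local}{\it
Let $i\notin\cF$. Then
\begin{align}
H'(U_i\mid U_\cF)&\ge h &&\text{if } |\cF|\le k_2-2, \label{L1}\\
I'(U_i;T\mid U_\cF)&\ge h &&\text{if } |\cF|=k_1-1. \label{L2}
\end{align}}
\end{Lemma}
\textit{Proof.}
For (\ref{L1}) we may enlarge $\cF$, avoiding $i$, until $|\cF|=k_2-2$. Take $j\notin\cF\cup\{i\}$ and apply Lemma \ref{Basic}(b) with $X=U_i$, $Y=U_j$ and $C=(U_\cF,Z)$. For (\ref{L2}) apply it with $X=U_i$, $Y=T$ and $C=(U_\cF,Z)$. Here $S$ is independent of $(X,C)$ because $k_1<k_2$. \QED

\begin{Lemma}\label{Signal}{\it
$H(T\mid Z)\ge B_h(x,y)$.}
\end{Lemma}
\textit{Proof.}
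Let $|\cD|=d-1$. Partition $\cD$ into $\cD_1,\cD_2,\cD_3$ according as $\min\{x_i,y,h\}$ equals $x_i$, $y$ or $h$, breaking ties arbitrarily, and put $e:=|\cD_2|$. Let $\pi_1,\dots,\pi_{k_1+e}$ be distinct elements of $[n]\setminus\cD_1$, and set
\begin{align*}
\cF&:=\{\pi_1,\dots,\pi_{k_1-1}\},\qquad \cA:=\cF\cup\{\pi_{k_1}\},\\
\cE&:=\cD_1\cup\{\pi_{k_1+1},\dots,\pi_{k_1+e}\}.
\end{align*}
Such a sequence exists, since $|\cA|+|\cE|\le k_2-1$. We have
\begin{align}
&H(T\mid Z)\nonumber\\
&\ge I'(T;U_\cA)+I'(T;U_\cE\mid U_\cA)\nonumber\\
&\ge h+H'(U_\cE\mid U_\cA)-\sum_{i\in\cE}H'(U_i\mid U_\cF,T)\label{S1}\\
&\ge h+|\cE|h-\sum_{i\in\cE}\bigl(H'(U_i\mid U_\cF)-h\bigr),\label{S2}
\end{align}
where (\ref{S1}) uses (\ref{L2}) for $i=\pi_{k_1}$ and subadditivity, and (\ref{S2}) uses (\ref{L1}) with the chain rule, and (\ref{L2}) for $i\in\cE$. For $i\in\cD_1$ the summand in (\ref{S2}) is at most $x_i$.

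Now average over all sequences $\pi$. The average of $H'(U_{\pi_j}\mid U_\cF)$ has the same value $\gamma$ for every $j\ge k_1$. For $j\le k_1$, the average of $H'(U_{\pi_j}\mid U_{\cA\setminus\{\pi_j\}})$ is also $\gamma$, so the average of $H'(U_\cA)$ is at least $k_1\gamma$. Adding $d-1$ participants to $\cA$ and using (\ref{L1}), we get
\begin{align*}
(k_2-1)h+k_1y\ge H'(U_{[n]})\ge k_1\gamma+(d-1)h.
\end{align*}
Hence $\gamma-h\le y$, and the average of (\ref{S2}) gives
\begin{align*}
H(T\mid Z)&\ge h+\sum_{i\in\cD_1}(h-x_i)+e(h-y)\\
&=dh-\sum_{i\in\cD}\min\{x_i,y,h\}.
\end{align*}
As $\cD$ was arbitrary, the lemma follows. \QED

\medskip\noindent
\textit{Proof of Theorem \ref{Bounds1}:}
Part (i) follows from (\ref{L1}), with $\cF=\emptyset$ for $x_i$ and with the chain rule over $k_2-1$ shares for $y$. Part (ii) follows from Lemma \ref{Signal}. So does (iii), because
$H(SK)\ge H(TI^{(1)},\dots,TI^{(\tau)})\ge\sum_vH(TI^{(v)}\mid Z^{(v)})$. \QED

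\begin{Remark}
Without the term $y$, part (ii) is a direct extension of an inequality in \cite{MB08}. The additions here are the dependence on the randomness and the fact, shown next, that no other constraint exists. Theorem \ref{Bounds1} also holds if the dealer publishes a parameter $W$ that is available in reconstruction and to the adversary. It suffices to replace $Z$ by $(Z,W)$ in Lemmas \ref{Local} and \ref{Signal}.
\end{Remark}

\subsection{Construction}\label{Step}
Our building block is a \textit{step} from a threshold $k'$ to a threshold $k<k'$. It depends on a set $\cM\subseteq[n]$ of participants who have no room for an extra symbol. With $\delta:=k'-k$, it uses a uniform key $r$ of
\begin{align}
\min\{\delta,|\cM|+1\} \label{cost}
\end{align}
symbols, from which the dealer forms $\Delta\in\Fq[z]_{<k'}$.
\begin{itemize}
\item \textit{Type A}, used if $|\cM|\ge\delta-1$: the symbols of $r$ are the coefficients of $z^k,\dots,z^{k'-1}$ in $\Delta$, and the other coefficients are zero.
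\item \textit{Type B}, used if $|\cM|<\delta-1$: the symbols of $r$ are the values $\Delta(0)$ and $\Delta(P_i)$, $i\in\cM$, and $\Delta$ is otherwise uniform. Fewer than $k'$ values are prescribed, so $\Delta$ is uniform in $\Fq[z]_{<k'}$.
\end{itemize}
The step links a polynomial $f\in\Fq[z]_{<k}$ to $f':=f+\Delta$. In type B, each participant outside $\cM$ stores the \textit{extra symbol} $f(P_i)$. In both types the following holds:
\begin{itemize}
\item[$(\ast)$] $r$ determines $\Delta(0)$, and each $P_i$ can compute $f(P_i)$ from $r$, $f'(P_i)$ and his extra symbol, if he has one.
\end{itemize}

Type A is the optimal construction of \cite{WS14} with the public parameters removed, and type B with $\cM=\emptyset$ is their naive construction. Correcting individual shares by a broadcast is a familiar device in dynamic secret sharing (cf.\ \cite{BCDV93}), and using different schemes for different symbols of the secret goes back to decomposition constructions \cite{Sti94}.

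Let the secret be $s=(s_1,\dots,s_N)\in\Fq^N$, and let $x_1,\dots,x_n,y\ge0$ be integers, which may depend on the time $t$. Put $w_i:=\min\{x_i,y,N\}$ and $\cM_\nu:=\{i: w_i<\nu\}$ for $\nu\in[N]$.
\begin{enumerate}
\item[a)] \textit{Initialize.} For each $t\in[\tau]$ and $\nu\in[N]$, $TA$ draws an independent key $r_\nu^{(t)}$ for a step from $k_2$ to $k_1$ with the set $\cM_\nu$. These keys form $SK$.
\item[b)] \textit{Share.} Independently for each $\nu$, the dealer forms $\Delta$ from $r_\nu^{(t)}$, draws $f\in\Fq[z]_{<k_1}$ uniformly with $f(0)=s_\nu-\Delta(0)$, and sets $f':=f+\Delta$. He gives $P_i$ the value $f'(P_i)$ and the extra symbol, if any.
\item[c)] \textit{Extract.} The time-signal at $t$ is $(r_1^{(t)},\dots,r_N^{(t)})$.
\item[d)] \textit{Reconstruct.} Any $k_2$ participants interpolate $f'$ and obtain $s_\nu=f'(0)$. Given the time-signal, any $k_1$ participants interpolate $f$ by $(\ast)$ and obtain $s_\nu=f(0)+\Delta(0)$.
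\end{enumerate}

\begin{Theorem}\label{Const1}{\it
For $q>n$, this is a secure $(k_1,k_2,n)$-TR-SS. For each time $t$, the $i$-th share has at most $N+x_i$ symbols, the randomness is at most $(k_2-1)N+k_1y$, and the time-signal has $B_N(x,y)$ symbols. The key is the list of the time-signals.}
\end{Theorem}
\textit{Proof.}
We use the usual criterion for linear schemes. Let $\omega$ be uniform among the elements of a vector space on which a linear form $\sigma$ takes the value $s_\nu$, and let the adversary's view be a linear function of $\omega$. Suppose that some $\omega_0$ has $\sigma(\omega_0)=1$ and zero view. Then translation by multiples of $\omega_0$ shows that the distribution of the view does not depend on $s_\nu$.

The symbols of the secret are shared independently, and the other time-signals are independent of everything used at time $t$. So we may fix $\nu$. Let $\omega=(f',f)$ and $\sigma(\omega)=f'(0)$. The space is $\Fq[z]_{<k_2}\times\Fq[z]_{<k_1}$ in type B, and its subspace $f=f'\bmod z^{k_1}$ in type A. For a set $\cF$ put
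\begin{align}
\varphi_\cF(z):=\prod_{i\in\cF}(1-z/P_i). \label{phi}
\end{align}
If $|\cF|<k_1$, then $\omega_0=(\varphi_\cF,\varphi_\cF)$ gives zero shares on $\cF$ and a zero time-signal. If $|\cF|<k_2$, take $\omega_0=(\varphi_\cF,\varphi_\cF\bmod z^{k_1})$ in type A and $\omega_0=(\varphi_\cF,0)$ in type B. This gives zero shares on $\cF$. Both conditions of Definition \ref{Security1} follow.

Participant $P_i$ stores an extra symbol only if $\nu\le w_i\le x_i$. Given $s_\nu$, the pair $\omega$ has $k_2-1$ free symbols in type A and $k_1$ more in type B. Type B occurs only for $\nu\le y$, since otherwise $\cM_\nu=[n]$. Finally, let $\cD$ consist of $d-1$ participants with the smallest $w_i$. Then $\min\{d-1,|\cM_\nu|\}=|\cM_\nu\cap\cD|$, so by (\ref{cost}) the time-signal has
\begin{align*}
\sum_{\nu=1}^N\bigl(1+|\cM_\nu\cap\cD|\bigr)=N+\sum_{i\in\cD}(N-w_i)=B_N(x,y)
\end{align*}
symbols. \QED

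For a uniform secret, $h=N$. Since $B_h$ is non-increasing in $x$ and $y$, no scheme within the same budgets has a smaller time-signal or key. Since $B_h(x,y)$ is homogeneous in $(h,x,y)$, all rational size ratios are covered. In this sense the construction is \textit{optimal}, and Theorem \ref{Bounds1} describes the entire trade-off.

\begin{Remark}
The thresholds need not be restricted in advance. Suppose that $TA$ simply draws $b\ge N$ uniform symbols for each time. The dealer may then choose any $k_1<k_2\le n$. He takes $y=N$ and $x_i=\lceil\max\{0,dN-b\}/(d-1)\rceil\le N$, or $x_i=0$ if $d=1$, so that $B_N(x,y)\le b$.
\end{Remark}

\section{TR-SS with a Schedule of Thresholds}\label{Sec2}
We now let every time-signal lower the threshold. A \textit{schedule} is a sequence of integers $n\ge\ell_0>\ell_1>\dots>\ell_\tau\ge1$ with $\tau\ge1$, and its \textit{drops} are $d_t=\ell_{t-1}-\ell_t$.

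\subsection{The Model and Security Definition}
The phases \textit{Initialize}, \textit{Share} and \textit{Extract} are those of Definition \ref{Model1}, except that the schedule is fixed before \textit{Initialize} and the dealer picks no time. The shares are $U_1,\dots,U_n$. Let $V_t:=(TI^{(1)},\dots,TI^{(t)})$, with $V_0$ empty.

\begin{Definition}\label{Model2}
A scheme is a \textit{secure TR-SS for the schedule} $(\ell_0,\dots,\ell_\tau)$ if, for all $0\le t\le\tau$ and $\cA\subseteq[n]$,
\begin{align*}
H(S\mid U_\cA,V_t)=\begin{cases}0&\text{if }|\cA|\ge\ell_t,\\ h&\text{if }|\cA|<\ell_t.\end{cases}
\end{align*}
\end{Definition}

\begin{Remark}
For $\tau=1$ this is $(\ell_1,\ell_0,n)$-TR-SS with one time period. For larger $\tau$ one could demand that the latest time-signal alone suffice for reconstruction. This does not change the minimum key-size, because each time-signal may repeat the earlier ones. Our results on the sizes of time-signals refer to Definition \ref{Model2} as stated.
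\end{Remark}

\subsection{Lower Bounds}
The first bound allows arbitrary share-sizes.

\begin{Theorem}\label{Bounds2}{\it
In a secure TR-SS for any schedule, $x_i:=H(U_i)-h\ge0$ for all $i$, and with $K_h$ as in (\ref{K}),
\begin{align*}
H(SK)\ge H(V_\tau)\ge K_h(x).
\end{align*}}
\end{Theorem}

Fix $\cD\subseteq[n]$ and put $L:=|\cD|$. Renumber the participants so that $\cD$ consists of the last $L$, and let $\cB:=[\ell_\tau-1]$. The sets $\cB$ and $\cD$ may overlap. Two lemmas bound one entropy from both sides.

\begin{Lemma}\label{Upper}{\it
All $x_i$ are non-negative, and
$H(V_\tau,U_\cD\mid U_\cB,S)\le H(V_\tau)+\sum_{i\in\cD}x_i$.}
\end{Lemma}
\textit{Proof.}
If $|\cF|=\ell_\tau-1$ and $i\notin\cF$, Lemma \ref{Basic}(a) gives $0\le H(U_i\mid U_\cF,V_\tau,S)\le x_i$. Hence every $x_i\ge0$. Moreover $H(U_i\mid U_\cB,V_\tau,S)\le x_i$ for every $i$, the left side being zero if $i\in\cB$. Now use the chain rule. \QED

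\begin{Lemma}\label{Lower}{\it
$H(V_\tau,U_\cD\mid U_\cB,S)\ge h\sum_{t=1}^\tau\min\{d_t,L+1\}$.}
\end{Lemma}
\textit{Proof.}
By the chain rule, the left side is at least
\begin{align}
\sum_{t=1}^{\tau}\ \sum_{j=\ell_t}^{\ell_{t-1}-1}I(V_\tau,U_\cD;U_j\mid U_{[j-1]},S). \label{chain}
\end{align}
Suppose that an index $j$ in this sum has the form $j=\ell_v-e$ with $0\le v\le\tau$ and $0\le e\le L$. Let $\cE\subseteq\cD$ be the last $e$ participants. As $j\le n-e$, the set $\cE$ is disjoint from $[j]$. Take
\begin{align*}
X=U_j,\qquad Y=(V_v,U_\cE),\qquad C=U_{[j-1]}.
\end{align*}
Then $(X,C)$ consists of $j<\ell_0$ shares, $(Y,C)$ consists of $V_v$ and $\ell_v-1$ shares, and $(X,Y,C)$ consists of $V_v$ and $\ell_v$ shares. By Lemma \ref{Basic}(b), the $j$-th term of (\ref{chain}) is at least $I(X;Y\mid C,S)\ge h$.

In the $t$-th inner sum this applies to $j=\ell_t$, and to $j=\ell_{t-1}-e$ for $1\le e\le\min\{d_t-1,L\}$. These are $\min\{d_t,L+1\}$ distinct indices. \QED

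\medskip\noindent
\textit{Proof of Theorem \ref{Bounds2}:}
Combine Lemmas \ref{Upper} and \ref{Lower}, maximize over $\cD$, and note that $V_\tau$ is a function of $SK$. \QED

\medskip
The second bound concerns the individual time-signals. It is expressed by $O(\tau\ell_0)$ linear constraints.

\begin{Definition}\label{Profile}
An \textit{$(a,h)$-profile} is a real array $g_t(j)$, for $0\le t\le\tau$ and $0\le j\le\ell_0$, which is non-increasing in $t$ and in $j$, has $g_t(0)=a$ and $g_t(\ell_0)=0$ for all $t$, and satisfies
\begin{align}
g_t(\ell_t-1)&\ge g_t(\ell_t)+h &&(0\le t\le\tau),\label{P1}\\
g_{t-1}(\ell_t)&\ge g_t(\ell_t)+h &&(1\le t\le\tau).\label{P2}
\end{align}
Its \textit{cost} at time $t\in[\tau]$ is $c_t(g):=\sum_{j}\bigl(g_{t-1}(j)-g_t(j)\bigr)$.
\end{Definition}

\begin{Theorem}\label{Bounds3}{\it
Suppose that a secure TR-SS for a schedule has $\frac1n\sum_iH(U_i)\le a$. Then there is an $(a,h)$-profile $g$ with
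\begin{align*}
(i)&\ \ H(TI^{(t)})\ge c_t(g)\ \text{ for all } t\in[\tau],\\
(ii)&\ \ H(SK)\ge\textstyle\sum_{t=1}^\tau c_t(g).
\end{align*}}
\end{Theorem}
\textit{Proof.}
We average over all orderings $\pi$ of the participants, as in \cite{FMPV12,CMP24}. Write $W_j:=(U_{\pi_1},\dots,U_{\pi_j})$. For $1\le j<\ell_0$, let $g_t(j)$ be the average of
\begin{align*}
H(U_{\pi_j}\mid W_{j-1},V_t,S).
\end{align*}
These numbers lie in $[0,a]$. They are non-increasing in $t$ and $j$, since conditioning does not increase entropy and the average is symmetric. Put $g_t(0):=a$ and $g_t(\ell_0):=0$.

Fix $t$, and let $j=\ell_t$ and $X=U_{\pi_j}$. For $t\ge1$, Lemma \ref{Basic}(b) with $Y=TI^{(t)}$ and $C=(W_{j-1},V_{t-1})$ gives (\ref{P2}) after averaging. If $j\ge2$, the same lemma with $Y=U_{\pi_{j-1}}$ and $C=(W_{j-2},V_t)$ gives
\begin{align*}
H(X\mid C,S)\ge H(X\mid Y,C,S)+h.
\end{align*}
The left side averages to $g_t(j-1)$. The entropy on the right averages to $g_t(j)$ if $t\ge1$, and is at least $0=g_0(\ell_0)$ if $t=0$. This proves (\ref{P1}). If $j=1$, then (\ref{P1}) follows from Lemma \ref{Basic}(a) with $C=V_t$.

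Finally,
\begin{align*}
H(TI^{(t)}\mid V_{t-1})\ge I(TI^{(t)};W_{\ell_0-1}\mid V_{t-1},S),
\end{align*}
and by the chain rule the right side averages to $c_t(g)$. This gives (i), and summing over $t$ gives (ii). \QED

\subsection{Constructions}
We give one construction for each bound. In both, the secret is $s\in\Fq^N$.

\subsubsection{Optimal Key for Arbitrary Share-Sizes}
Let $x_1,\dots,x_n\ge0$ be integers. We use one step of Section \ref{Step}, from $\ell_{t-1}$ to $\ell_t$, for each pair $(t,\nu)\in[\tau]\times[N]$, and we spend the extra storage on the largest drops first. Number the pairs by $u=1,\dots,\tau N$ so that their drops satisfy $\delta_1\ge\delta_2\ge\dots\ge\delta_{\tau N}$. The step numbered $u$ uses the set $\cM_u:=\{i:x_i<u\}$.
\begin{enumerate}
\item[a)] \textit{Initialize.} $TA$ draws an independent key for every step. These keys form $SK$.
\item[b)] \textit{Share.} Independently for each $\nu$, the dealer forms the polynomials $\Delta_1,\dots,\Delta_\tau$ of the steps $(1,\nu),\dots,(\tau,\nu)$. He draws $f_\tau\in\Fq[z]_{<\ell_\tau}$ uniformly with $f_\tau(0)=s_\nu-\sum_t\Delta_t(0)$, and sets $f_{t-1}:=f_t+\Delta_t$ for $t=\tau,\dots,1$. He gives $P_i$ the value $f_0(P_i)$ and the extra symbols $f_t(P_i)$ that the steps prescribe.
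\item[c)] \textit{Extract.} The time-signal at $t$ consists of the keys of the steps $(t,1),\dots,(t,N)$.
\item[d)] \textit{Reconstruct.} Given $V_t$, each $P_i$ computes $f_t(P_i)$ by using $(\ast)$ $t$ times. Any $\ell_t$ participants interpolate $f_t$ and obtain $s_\nu=f_t(0)+\sum_{v\le t}\Delta_v(0)$.
\end{enumerate}

\begin{Theorem}\label{Const2}{\it
For $q>n$, this is a secure TR-SS for the schedule. The $i$-th share has at most $N+x_i$ symbols. The key, which is the list of the time-signals, has $K_N(x)$ symbols. This is optimal for a uniform secret.}
\end{Theorem}
\textit{Proof.}
Fix $\nu$. Consider the space of tuples $(f_0,\dots,f_\tau)$ with $f_v\in\Fq[z]_{<\ell_v}$ for all $v$, and with $f_v=f_{v-1}\bmod z^{\ell_v}$ whenever step $(v,\nu)$ has type A. The dealer's tuple is uniform in this space subject to $f_0(0)=s_\nu$. Let $|\cF|<\ell_t$. Take $f_0=\dots=f_t=\varphi_\cF$ as in (\ref{phi}). For $v>t$, take $f_v=f_{v-1}\bmod z^{\ell_v}$ in type A and $f_v=0$ in type B. This tuple lies in the space and has $f_0(0)=1$. Its first $t$ keys vanish, and so do all symbols stored by $\cF$. Security follows by the criterion in the proof of Theorem \ref{Const1}.

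Participant $P_i$ stores an extra symbol only in steps with $u\le x_i$. It remains to count the key symbols. Put $m_u:=|\cM_u|$ for all $u\ge0$, and $\delta_{\tau N+1}:=1$. Since $m_u$ is non-decreasing and $\delta_u$ is non-increasing, the steps of type B are those with $u\le u^*$, for some $0\le u^*\le\tau N$. Let
\begin{align*}
L:=\max\{m_{u^*},\,\delta_{u^*+1}-1\}\le n.
\end{align*}
For $1\le u\le u^*$ we have $m_u\le L\le\delta_u-1$, because $m_{u^*}<\delta_{u^*}-1$. For all $u>u^*$ we have $L\le m_u$, because $\delta_{u^*+1}-1\le m_{u^*+1}$. For $u^*<u\le\tau N$ we also have $\delta_u-1\le L$.

Let $\cD$ consist of $L$ participants with the smallest $x_i$. Then $|\cD\setminus\cM_u|=\max\{0,L-m_u\}$, so
\begin{align*}
\sum_{i\in\cD}x_i=\sum_{u\ge1}|\cD\setminus\cM_u|=\sum_{u=1}^{u^*}(L-m_u).
\end{align*}
By (\ref{cost}), the number of key symbols is therefore
\begin{align*}
&\sum_{u=1}^{u^*}(m_u+1)+\sum_{u=u^*+1}^{\tau N}\delta_u\\
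&\quad=\sum_{u=1}^{\tau N}\min\{\delta_u,L+1\}-\sum_{i\in\cD}x_i\ \le\ K_N(x).
\end{align*}
Since $K_N$ is non-increasing in $x$, Theorem \ref{Bounds2} for a uniform secret gives equality and optimality. \QED

For example, if every share has size $(1+c)h$ for an integer $c\le\tau$, then the optimal key-size is obtained from $h\sum_td_t$ by replacing the $c$ largest drops by $1$. If $L$ shares are ideal and the others are unbounded, it is $h\sum_t\min\{d_t,L+1\}$.

\subsubsection{Optimal Time-Signals for a Common Share-Size}
Let $g$ be an $(a,N)$-profile with integer entries. Each share will consist of the values of $a$ polynomials, which we call \textit{layers}. At any time, $N$ layers carry the secret. When a symbol of the secret moves to a new layer, the old layer is made independent of the secret, so that it can be used again.

The \textit{rank} of layer $p\in[a]$ at time $t$ is $\rho_t(p):=\max\{j:g_t(j)\ge p\}$. It is non-increasing in $t$. Since $\sum_p\rho_t(p)=\sum_{j\ge1}g_t(j)$, we have
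\begin{align}
c_t(g)=\sum_{p=1}^a\bigl(\rho_{t-1}(p)-\rho_t(p)\bigr). \label{rank}
\end{align}
Let $\Lambda_t:=\{g_t(\ell_t)+1,\dots,g_t(\ell_t)+N\}$. By (\ref{P1}) and (\ref{P2}), $\Lambda_t\subseteq[a]$, and every $p\in\Lambda_t$ satisfies
\begin{align}
\rho_t(p)=\ell_t-1,\qquad \rho_{t-1}(p)\ge\ell_t\ \text{ if } t\ge1. \label{active}
\end{align}
Fix bijections $\lambda_t:[N]\to\Lambda_t$ such that $\lambda_t(\nu)=\lambda_{t-1}(\nu)$ whenever $\lambda_{t-1}(\nu)\in\Lambda_t$. If $\lambda_t(\nu)\ne\lambda_{t-1}(\nu)$, it follows that $\lambda_{t-1}(\nu)\notin\Lambda_t$ and $\lambda_t(\nu)\notin\Lambda_{t-1}$.

Let $\Omega_t(s)$ be the set of tuples $(f_1,\dots,f_a)$ such that
\begin{itemize}
\item $f_p\in\Fq[z]_{<\ell_t}$ and $f_p(0)=s_\nu$, if $p=\lambda_t(\nu)$;
\item $f_p\in\Fq[z]_{<\rho_t(p)}$, if $p\notin\Lambda_t$.
\end{itemize}
In both cases layer $p$ has $\rho_t(p)$ free coefficients. For $t\ge1$, the \textit{update} $\Phi_t$ acts on a tuple in $\Omega_{t-1}(s)$ and outputs symbols as follows.
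\begin{enumerate}
\item[1)] For each $\nu$ such that $p:=\lambda_{t-1}(\nu)$ differs from $p':=\lambda_t(\nu)$:
\begin{itemize}
\item output and delete the coefficients of $f_{p'}$ of degrees $\ell_t,\dots,\rho_{t-1}(p')-1$;
\item output $\mu:=f_{p'}(0)-f_p(0)$, and replace $f_{p'}$ by $f_{p'}-\mu$;
\item replace $f_p$ by $(f_p-f_{p'})/z$.
\end{itemize}
\item[2)] In every layer, output and delete the coefficients in the remaining positions that $\Omega_t(s)$ does not allow.
\end{enumerate}

\begin{Lemma}\label{Update}{\it
For each $s$, $\Phi_t$ is a bijection from $\Omega_{t-1}(s)$ to $\Fq^{c_t(g)}\times\Omega_t(s)$. Given the output, the vectors $(f_p(P_i))_{p\in[a]}$ before and after the update determine each other by a rule that does not involve $s$.}
\end{Lemma}
\textit{Proof.}
The pairs $\{p,p'\}$ in 1) are disjoint. By (\ref{active}), the first two operations split $f_{p'}$ bijectively into $\rho_{t-1}(p')-\rho_t(p')$ output symbols and a polynomial in $\Fq[z]_{<\ell_t}$ with constant term $s_\nu$. For each value of this polynomial, the third operation is a bijection
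\begin{align*}
\{f\in\Fq[z]_{<\ell_{t-1}}:f(0)=s_\nu\}\to\Fq[z]_{<\ell_{t-1}-1},
\end{align*}
and $\ell_{t-1}-1=\rho_{t-1}(p)$. After 1), each layer $p\notin\Lambda_t$ thus ranges over $\Fq[z]_{<\rho_{t-1}(p)}$, and 2) splits off its top $\rho_{t-1}(p)-\rho_t(p)$ coefficients. A layer $p\in\Lambda_{t-1}\cap\Lambda_t$ keeps its constant term and loses $d_t=\rho_{t-1}(p)-\rho_t(p)$ coefficients. Together with (\ref{rank}), this proves the first claim.

Each operation either subtracts a polynomial known from the output, or replaces $f_p(P_i)$ by $(f_p(P_i)-f_{p'}(P_i))/P_i$. Both are invertible on the values at $P_i\ne0$, which proves the second claim. \QED

The dealer runs the updates backwards, so the time-signals can be drawn before the secret exists.
\begin{enumerate}
\item[a)] \textit{Initialize.} $TA$ draws independent uniform vectors $r^{(t)}\in\Fq^{c_t(g)}$ for $t\in[\tau]$. These form $SK$.
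\item[b)] \textit{Share.} The dealer draws $\omega_\tau\in\Omega_\tau(s)$ uniformly and sets $\omega_{t-1}:=\Phi_t^{-1}(r^{(t)},\omega_t)$ for $t=\tau,\dots,1$. He gives $P_i$ the vector $\omega_0(P_i)\in\Fq^a$ of the values of the layers at $P_i$.
\item[c)] \textit{Extract.} The time-signal at $t$ is $r^{(t)}$.
\item[d)] \textit{Reconstruct.} Given $V_t$, each $P_i$ computes $\omega_t(P_i)$ by Lemma \ref{Update}. Any $\ell_t$ participants interpolate layer $\lambda_t(\nu)$ and read off its constant term $s_\nu$.
\end{enumerate}

\begin{Theorem}\label{Const3}{\it
For $q>n$ and every integer $(a,N)$-profile $g$, this is a secure TR-SS for the schedule. Each share has $a$ symbols, the time-signal at $t$ has $c_t(g)$ symbols, and the key has $\sum_tc_t(g)$ symbols.}
\end{Theorem}
\textit{Proof.}
Only security remains. Fix $s$. By Lemma \ref{Update} and downward induction on $t$, the tuple $\omega_t$ is uniform in $\Omega_t(s)$ and independent of $V_t$. The distribution of $V_t$ does not depend on $s$. Let $|\cF|<\ell_t$. By Lemma \ref{Update}, the view $(U_\cF,V_t)$ is a function of $V_t$ and $(\omega_t(P_i))_{i\in\cF}$, and this function does not involve $s$. The layers of $\omega_t$ are independent. The distribution of a layer outside $\Lambda_t$ does not depend on $s$, and each layer in $\Lambda_t$ is a Shamir sharing with threshold $\ell_t$. Hence the view has the same distribution for every $s$. \QED

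A rational linear system with a real solution has a rational one, and a rational profile can be scaled to an integer profile. Theorems \ref{Bounds3} and \ref{Const3} therefore give the following criterion for rational $\alpha,\beta_1,\dots,\beta_\tau,\kappa$. A secure scheme with all shares of size at most $\alpha h$, time-signals of sizes at most $\beta_th$, and a key of size at most $\kappa h$ exists (for some secret) if and only if some $(\alpha,1)$-profile has $c_t(g)\le\beta_t$ for all $t$ and $\sum_tc_t(g)\le\kappa$.

\begin{Remark}
Reusing layers can save an unbounded factor. Let $N=1$, $a=2$ and $\ell_{\tau+1}:=0$. Give the two layers the ranks $(\ell_t-1,\ell_{t+1})$ at even $t$ and $(\ell_{t-1}-1,\ell_t-1)$ at odd $t$, and let $g_t(j)$ count the layers of rank at least $j$. Then $g_t(\ell_t)$ is $0$ at even $t$ and $1$ at odd $t$, conditions (\ref{P1}) and (\ref{P2}) hold, and $c_t(g)=1$ for every odd $t$. If all drops are at least $2$, a chain of steps achieves this only by using type B with $\cM=\emptyset$ at every odd time. Its shares then have at least $1+\lceil\tau/2\rceil$ symbols instead of $2$.
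\end{Remark}

\section{Concluding Remarks}\label{Conclusion}
We replaced the conditional bound of \cite{WS14} by the complete trade-off among shares, time-signals, key and randomness in $(k_1,k_2,n)$-TR-SS. For threshold schedules, we found the minimum key-size for arbitrary share-sizes, and all achievable sizes of time-signals under a common bound on the shares. In each case linear schemes are optimal.

For schedules with $\tau\ge2$ we have not determined the region in which both the shares and the time-signals have individual budgets. Theorems \ref{Bounds2} and \ref{Bounds3} give necessary conditions for it. The randomness needed for such schedules, and schedules of general access structures, are further open questions.

\end{document}
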